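# Sharp $\mathbb L_p$ Bounds for Products of Independent Sequential Monte Carlo Samplers

Claude

*Autonomous unpublished manuscript*

**Abstract**

Until its samplers are merged, the interacting sequential Monte Carlo (SMC) method of Jasra, Doucet, Stephens & Holmes approximates a product target by the product of the empirical measures of $m$ independent samplers. Their $\mathbb L_p$ bound covers finite sums of product functions, with a constant that grows with $m$. We determine how far it can be improved. Suppose that each sampler has $N$ particles and resamples multinomially at each of $t\geq1$ steps, and that its normalized expected future weights are at most $K$, where $K\geq2$. The worst-case $\mathbb L_p$ error, over these models and over all test functions of oscillation at most one, is then of exact order
$$\min\Big\{1,\ \sqrt{\frac{pKt}{N}}+\frac{Kt\sqrt m}{N}\Big\},$$
with universal constants. For fixed $p,K,t$, the rate of a single sampler therefore survives while $m=O(N)$, and consistency survives exactly while $m=o(N^2)$. Under a standard mixing condition the upper bound is uniform in time. For unbounded weights we give a sufficient condition for consistency at a fixed horizon. For one selection step with copies of a fixed model with non-constant weight, it is also necessary: $N$ must dominate the Euclidean norm of the $m$ weights at a draw from the target.

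**Key words**: Sequential Monte Carlo, Feynman-Kac formulae, Product-form estimators, Tensorization, Lower bounds

## 1 Introduction

Jasra et al. (2008) proposed to run $m$ SMC samplers (Del Moral et al. 2006) on different strata of a state space and later to merge their particles into $m$-tuples. Their analysis uses an unusual approximation measure. Before the merger it is the product of $m$ empirical measures, so $mN$ particles provide $N^m$ atoms. Everything after the merger inherits the error of this measure.

Their Lemma 3.2 bounds the $\mathbb L_p$ error for functions $h=\sum_jc_j\prod_ih_{ij}$ by
$$C^{(p)}_{m}N^{-1/2}\sum_j|c_j|\prod_i\|h_{ij}\|.$$
The proof exchanges one factor at a time, which makes the constant linear in $m$ even before the merger.

The same product measure appears in divide-and-conquer SMC (Lindsten et al. 2017) and in product-form estimators (Kuntz et al. 2022). The closest result that we know is that of Kuntz et al. (2024). They obtain the rate $N^{-1/2}$ for all bounded functions and a fixed number of factors, by deducing an $\mathbb L_p$ bound for a product from $\mathbb L_p$ bounds for its factors. Any deduction of that kind must lose a factor $m$. Indeed, if $\pi(\{x\})=0$, then $(1-\varepsilon)\pi+\varepsilon\delta_x$ has error $\varepsilon$ and its $m$-fold product has error $1-(1-\varepsilon)^m$. This route can only certify consistency when $N\gg m^2$.

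Bounds free of $m$ are known in other settings. Hoeffding (1963) obtained them for unweighted independent samples. Rebeschini & van Handel (2015) obtained them for local test functions of a block particle filter, whose blocks may also interact. We consider arbitrary bounded functions of weighted and resampled systems.

We show that the correct requirement is $N\gg\sqrt m$. The fluctuations of the product do not grow with $m$, and the samplers' biases add in squares. The proof replaces the $\mathbb L_p$ bound for a factor by an exponential inequality with an additive defect. Such inequalities pass to products by a classical argument from hypercontractivity (Beckner 1975; see also Ahlswede & Gács 1976). The main step is to show that self-normalized importance sampling satisfies one with a defect of order $N^{-2}$.

Section 2 describes the particle model and Section 3 states the results. Section 4 constructs the models that attain the bound, and Section 5 treats a Gaussian example with unbounded weights. Section 6 contains a discussion. All proofs are in the Appendix.

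### 1.1 Notation

We write $\mu(f)=\int f\,d\mu$, $\|f\|=\sup|f|$ and $\mathrm{osc}(f)=\sup f-\inf f$. For a random variable, $\|X\|_p=(\mathbb E|X|^p)^{1/p}$ and $\mathbb E[X;G]=\mathbb E[X\mathbb I_G]$. The Dobrushin coefficient of a Markov kernel $P$ is $\sup_{x,x',A}|P(x,A)-P(x',A)|$. The letters $c,C$ denote positive constants that may change from line to line. They are universal unless a dependence is indicated.

## 2 The Particle Model

Sampler $i\in\{1,\dots,m\}$ has an initial law $\eta_{i,0}$, strictly positive integrable potentials $W_{i,0},\dots,W_{i,t-1}$, and Markov kernels $M_{i,1},\dots,M_{i,t}$. The state spaces are arbitrary and may depend on the sampler and on time. We omit $i$ when discussing one sampler. Put
$$Q_n(x,dx')=W_{n-1}(x)M_n(x,dx'),\qquad Q_{q,n}=Q_{q+1}\cdots Q_n,\qquad Q_{n,n}=Id.$$
Rescaling the potentials does not affect the algorithm, so we scale them to make each $\eta_n=\eta_0Q_{0,n}$ a probability measure. The *normalized expected future weights* are
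$$g_{q,n}=Q_{q,n}(1),\qquad \eta_q(g_{q,n})=1.$$

Given the past $\mathcal F_{n-1}$, the particles $\xi_n^1,\dots,\xi_n^N$ are independent with law $\nu_n$, where
$$\nu_0=\eta_0,\qquad \nu_n=\frac{\eta_{n-1}^NQ_n}{\eta^N_{n-1}(W_{n-1})},\qquad \eta_n^N=\frac1N\sum_{j=1}^N\delta_{\xi_n^j}.$$
This is multinomial resampling at every step. The $m$ samplers are independent, as in Section 3.3 of Jasra et al. (2008) before the merger. We set
$$\boldsymbol\eta_t^N=\bigotimes_{i=1}^m\eta_{i,t}^N,\qquad \boldsymbol\eta_t=\bigotimes_{i=1}^m\eta_{i,t},\qquad \mathcal R_p=\sup_{\mathrm{osc}(h)\leq1}\big\|\boldsymbol\eta_t^N(h)-\boldsymbol\eta_t(h)\big\|_p.$$
The supremum is over deterministic measurable functions on the product space. Note that $\mathcal R_p\leq1$.

## 3 Theoretical Analysis

### 3.1 $\mathbb L_p$ Bounds

Our first assumption is:

**(A)** $g_{i,q,n}\leq K$ for all $i$ and all $0\leq q\leq n\leq t$.

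Bounded potentials satisfy (A) with $K=\max_i\prod_n\|W_{i,n}\|$, and often with a much smaller $K$. We write
$$L=\frac{N}{K(t+1)}.$$

**Theorem 3.1.** *Under (A), for all $m,N,t\geq1$ and $p\geq1$,*
$$\mathcal R_p\leq C\Big(\sqrt{\frac pL}+\frac{\sqrt m}{L}\Big).$$

*Remark.* The test function needs no product structure, and the potentials need not be bounded away from zero.

Stability removes the dependence on time, as it does for one sampler (Del Moral & Guionnet 2001).

**Theorem 3.2.** *Suppose that, for some $b\geq1$ and $\epsilon\in(0,1)$, we have $W_{i,n}(x)\leq bW_{i,n}(x')$ and $M_{i,n}(x,\cdot)\geq\epsilon M_{i,n}(x',\cdot)$ for all $i,n,x,x'$. Then for all $m,N,t\geq1$ and $p\geq1$,*
$$\mathcal R_p\leq C_{b,\epsilon}\Big(\sqrt{\frac pN}+\frac{\sqrt m}{N}\Big).$$

*Remark.* A product of $m$ such chains can take order $\log m$ steps to forget its starting point. No corresponding factor appears in the bound.

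To cover the whole interacting algorithm, form the tuples $(\xi^j_{1,t},\dots,\xi^j_{m,t})$, $j\leq N$. Run them as one SMC sampler until time $t'\geq t$, with arbitrary kernels and bounded positive potentials $\mathbf W_n$ on the product space. Let $\boldsymbol\eta_n$ be the resulting Feynman-Kac flow, scaled so that $\boldsymbol\eta_n(\mathbf W_n)=1$. Let $r_n^N$ be the empirical measure of the tuples.

**Corollary 3.3.** *Assume (A) and put $\Lambda=\prod_{n=t}^{t'-1}\|\mathbf W_n\|$. If $\mathrm{osc}(h)\leq1$, then*
$$\|r^N_{t'}(h)-\boldsymbol\eta_{t'}(h)\|_p\leq C\Lambda\Big(\sqrt{\frac pL}+\frac{\sqrt m}L+\sqrt{\frac{p(t'-t+1)}N}\Big).$$

*Remark.* If the tuples are only moved by MCMC kernels at a fixed target, then $\Lambda=1$. If they are selected with product weights, $\Lambda$ is typically exponential in $m$. An exponential cost is then unavoidable in general (Chatterjee & Diaconis 2018).

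### 3.2 Optimality

Theorem 3.1 is sharp in all five parameters at once.

**Theorem 3.4.** *For all $m,N,t\geq1$, $p\geq1$ and $K\geq2$, there are $m$ identical samplers on a four-point space that satisfy (A) and have*
$$\mathcal R_p\geq c\min\Big\{1,\ \sqrt{\frac pL}+\frac{\sqrt m}L\Big\}.$$

*Remark.* For one sampler, a bias of order $1/N$ is classical (Del Moral 2004). Zhu et al. (2026) give an example in which it is of order $t/N$. The condition $N\gg\sqrt m$ also arises in simulated maximum likelihood with $m$ observations (Lee 1995), there for a finite-dimensional estimator.

When the potentials are also bounded below, the growth in $m$ is entirely due to bias.

**Proposition 3.5.** *If $b^{-1}\leq W_{i,n}\leq b$ for all $i,n$, then for every $m$ and every $h$ with $\mathrm{osc}(h)\leq1$,*
$$\mathrm{Var}\big(\boldsymbol\eta_t^N(h)\big)\leq\frac{(t+1)b^{4t}}{4N}.$$

### 3.3 Unbounded Weights

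We now drop (A) and define
$$\Delta=\sum_{i=1}^m\ \sum_{0\leq q\leq n\leq t}\eta_{i,q}\Big(g_{i,q,n}\min\{1,g_{i,q,n}/N\}^2\Big).$$

**Theorem 3.6.**

*(a) For every model of Section 2, $\mathcal R_1\leq C_t\Delta^{1/7}$.*

*(b) Suppose that $t=1$ and that each $M_{i,1}$ is the identity, so each sampler performs one selection. Put $\pi_i=\eta_{i,1}$ and $U_i=W_{i,0}/(N+W_{i,0})$. Then*
$$\mathcal R_1\geq1-\exp\Big(-\frac1{64}\sum_{i=1}^m\mathrm{Var}_{\pi_i}(U_i)\Big).$$

*(c) In (b), let all samplers be copies of one fixed model, with target $\pi$ and a weight $W$ that is not $\pi$-almost surely constant. Let $X_1,X_2,\dots$ be independent with law $\pi$. Along any sequence of pairs $(m,N)$,*
$$\mathcal R_1\to0\quad\Longleftrightarrow\quad\frac1N\Big(\sum_{i=1}^mW(X_i)^2\Big)^{1/2}\to0\ \text{ in probability}.$$

*Remark.* For importance sampling of whole tuples, the required sample size is governed by the product of the $W(X_i)$ (Chatterjee & Diaconis 2018). Part (c) shows that separate selection replaces this product by the Euclidean norm. We do not claim that the exponent $1/7$ is optimal.

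## 4 Example 1: Models Attaining the Bound

Theorem 3.4 uses two models with states $(y,v)$. In both, the label $y\in\{0,1\}$ is initially uniform and is never changed by mutation, like a model index under a kernel that cannot jump. The variable $v$ has mean one and is drawn afresh at every time.

**Model I.** Let $v=K$ with probability $1/(2K-1)$ and $v=1/2$ otherwise. The potential is $v$ if $y=1$, and $1$ if $y=0$.

**Model II.** For a small $\varepsilon>0$, let $v=K-(K-1)\varepsilon$ with probability $1/K$ and $v=\varepsilon$ otherwise. The potential is $v$ for both labels.

In both models $g_{q,n}=W_q\leq K$ for $q<n$, and the label is uniform under every $\eta_n$.

In Model I, resampling slowly removes the label with the more variable weights. This is the selection against offspring variance found by Gillespie (1974). Each sampler acquires a bias of order $1/L$, which a majority vote among the $m$ labels magnifies by $\sqrt m$.

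In Model II, the final population descends from $O(L)$ initial particles with probability bounded away from zero. This produces the term $\sqrt{p/L}$.

## 5 Example 2: Gaussian Targets

Take one selection step from $\mathcal N(0,1)$ to $\pi=\mathcal N(0,\sigma^2)$ with $\sigma^2>1$. Put $\alpha=1/(\sigma^2-1)$. The normal tail estimate gives $\pi(W>w)\asymp w^{-\alpha}(\log w)^{-1/2}$ as $w\to\infty$.

By (A.7) below, the criterion in Theorem 3.6(c) is $mN^{-2}\int_0^Nw\,\pi(W>w)\,dw\to0$. Thus, as $N\to\infty$, we have $\mathcal R_1\to0$ if and only if
$$m=\begin{cases}o(N^2),&1<\sigma^2<3/2,\\ o\big(N^2/\sqrt{\log N}\big),&\sigma^2=3/2,\\ o\big(N^{\alpha}\sqrt{\log N}\big),&\sigma^2>3/2.\end{cases}$$

The weights have finite variance under the proposal for all $\sigma^2<2$. The transition at $3/2$ is caused by their third moment, so the limiting effective sample size does not reveal it. For every $\sigma^2$, polynomially many particles in $m$ suffice, whereas selecting whole tuples requires exponentially many.

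## 6 Discussion

At fixed $K$ and $t$, a product of $m$ samplers is accurate on every bounded function once $N\gg\sqrt m$. Well below this threshold it can fail. By Proposition 3.5, independent repetitions with large $N$ may then agree closely on a wrong answer.

The results have some limits. The constant $K$ must cover every sampler, and it may itself grow if the strata shrink as $m$ increases. We have treated multinomial resampling at fixed times, as in the theory of Jasra et al. (2008), and not the adaptive systematic resampling of their experiments. For unbounded weights we proved necessity only for one selection step.

## A Proofs

### A.1 One Selection Step

Let $\mu$ be a random probability measure and $G$ an event. We say that $(\mu,G)$ satisfies $I(\pi,k,\delta)$ if
$$\mathbb E\big[e^{k\mu(u)};G\big]\leq e^{k\delta}\,\pi(e^u)^k\quad\text{for all bounded measurable }u.$$
The empirical measure of $k$ independent draws from $\pi$ gives equality, with $\delta=0$ and $G$ the sure event.

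**Lemma A.1.** *(i) If $k\geq1$ and independent pairs $(\mu_i,G_i)$ satisfy $I(\pi_i,k,\delta_i)$, then $(\bigotimes\mu_i,\bigcap G_i)$ satisfies $I(\bigotimes\pi_i,k,\sum\delta_i)$.*

*(ii) If $(\mu,G)$ satisfies $I(\pi,k,\delta)$ and $P$ has Dobrushin coefficient at most $\beta\in(0,1]$, then $(\mu P,G)$ satisfies $I(\pi P,k/\beta,\beta\delta)$.*

*Proof.* For (i), two factors suffice. Conditioning on the second pair gives
$$\mathbb E\big[e^{k(\mu_1\otimes\mu_2)(u)};G_1\cap G_2\big]\leq e^{k\delta_1}\Big\|\int\pi_1(dx)\,\mathbb I_{G_2}e^{\mu_2(u(x,\cdot))}\Big\|_k^k.$$
By Minkowski's integral inequality, the norm is at most $e^{\delta_2}(\pi_1\otimes\pi_2)(e^u)$.

For (ii), we use the contraction $\mathrm{KL}(\lambda P\|\pi P)\leq\beta\,\mathrm{KL}(\lambda\|\pi)$, valid for all probability measures $\lambda$ (Del Moral et al. 2003). With the variational formula for relative entropy it gives
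$$\lambda(Pu)-\beta\,\mathrm{KL}(\lambda\|\pi)\leq\log\pi P(e^u).$$
The supremum of the left side over $\lambda$ is $\beta\log\pi(e^{Pu/\beta})$. Now apply $I(\pi,k,\delta)$ to $Pu/\beta$. $\square$

**Lemma A.2.** *Let $\pi=g\nu$ and $\nu$ be probability measures with $0<g\leq K$. Let $X_1,\dots,X_N$ be independent with law $\nu$, and put*
$$z=\frac1N\sum_jg(X_j),\qquad\mu=\frac1{Nz}\sum_jg(X_j)\delta_{X_j}.$$
*If $0<a\leq1$ and $0<k\leq a^2N/(32K)$, then $(\mu,\{z\geq a\})$ satisfies $I(\pi,k,\delta)$ with*
$$\delta=\frac{2\,\mathrm{Var}_\pi(g)}{a^4N^2}.$$

*Proof.* Adding a constant to $u$, assume that $\pi(e^u)=1$. Put $\ell=\log(1/a)$, $v=\max\{-2,\min(u,\ell)\}$ and $w=(u-\ell)_+$. Then $u\leq v+w$ and
$$v+\tfrac14v^2+a^{-1}(e^w-1)\leq e^u-1.\tag{A.1}$$
To check this, note that $x+x^2/4\leq e^x-1$ for $x\geq-2$. For $u<-2$ the left side is $-1$. For $u>\ell$ its last term is $e^u-e^\ell$.

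Define
$$\theta(z)=\frac1{\max(z,a)},\qquad A=\frac1N\sum_jg(X_j)\{v(X_j)-\pi(v)\},\qquad S=\frac1{aN}\sum_jg(X_j)w(X_j),$$
and $R=\theta(z)A$. On $\{z\geq a\}$ we have $\mu(u)\leq\pi(v)+R+S$.

*The term $S$.* We have $2kK/(aN)\leq1$, and $e^{xw}-1\leq x(e^w-1)$ for $x\in[0,1]$. Independence therefore gives
$$\log\mathbb Ee^{2kS}\leq N\nu\big(e^{2kgw/(aN)}-1\big)\leq\frac{2k}a\pi(e^w-1).\tag{A.2}$$

*The mean of $R$.* Put $\sigma^2=\pi(v^2)$. By symmetry, $\mathbb ER=\mathrm{Cov}_\pi(\rho,v)$, where
$$\rho(x)=\mathbb E\,\theta\Big(\frac{g(x)+\sum_{j\geq2}g(X_j)}N\Big).$$
This is an $(a^2N)^{-1}$-Lipschitz function of $g(x)$, so $\mathrm{Var}_\pi(\rho)\leq\delta/2$. Hence
$$|\mathbb ER|\leq\sigma\sqrt{\delta/2}\leq\sigma^2/8+\delta.$$

*The fluctuation of $R$.* Put $\lambda=2k/a$, so that $|2kR|\leq\lambda|A|$. The summands of $\lambda A$ are independent and centred. They are bounded by $\lambda K(\ell+2)/N\leq a(\ell+2)/16\leq1$. Their total variance is at most
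$$y:=\lambda^2K\sigma^2/N\leq k\sigma^2/8.$$
Since $e^x\leq1+x+x^2$ on $[-1,1]$, it follows that $\mathbb Ee^{\pm\lambda A}\leq e^y$. Also, $e^x-1-x\leq e^{x'}+e^{-x'}-2$ whenever $|x|\leq|x'|$. Therefore
$$\mathbb Ee^{2kR}\leq1+2k|\mathbb ER|+2(e^y-1)\leq e^{2k|\mathbb ER|+2y}\leq e^{2k(\sigma^2/4+\delta)}.\tag{A.3}$$

The Cauchy-Schwarz inequality and (A.1)–(A.3) now give
$$\log\mathbb E[e^{k\mu(u)};z\geq a]\leq k\,\pi\big(v+\tfrac14v^2+a^{-1}(e^w-1)\big)+k\delta\leq k\delta.\qquad\square$$

For the next two lemmas, take $m$ independent systems $(\nu_i,g_i,\pi_i,z_i,\mu_i)$ constructed as in Lemma A.2, and Markov kernels $P_i$. For $\mathrm{osc}(h)\leq1$, put
$$D=\Big(\bigotimes_i\mu_iP_i-\bigotimes_i\pi_iP_i\Big)(h).$$

**Lemma A.3.** *Suppose that every $g_i\leq K$ and that every $P_i$ has Dobrushin coefficient at most $\beta\in(0,1]$. For $0<a\leq1$ and $s\geq1$,*
$$\mathbb E\big[e^{sD};\min_iz_i\geq a\big]\leq\exp\Big\{\frac C{a^2N}\Big(s^2\beta K+s\Big[\beta\sum_i\mathrm{Var}_{\pi_i}(g_i)\Big]^{1/2}\Big)\Big\}.$$

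*Proof.* Put $k_0=a^2N/(32\beta K)$ and $\delta=2\beta\sum_i\mathrm{Var}_{\pi_i}(g_i)/(a^4N^2)$. We show that the logarithm of the left side is at most $s^2/k_0+2s\sqrt\delta$.

If $k_0<1$ or $\delta>1$, this follows from $D\leq1$. Otherwise let $k=\min(k_0,s/\sqrt\delta)\geq1$. Apply Lemma A.2 with parameter $\beta k$, then Lemma A.1(ii), then Lemma A.1(i). The product satisfies $I(\bigotimes\pi_iP_i,k,\delta)$. With $u=sh/k$, Hoeffding's lemma bounds the logarithm by $s^2/(8k)+k\delta$, which is small enough. $\square$

**Lemma A.4.** *Let the $g_i$ be positive but possibly unbounded, and put $d=\sum_i\pi_i(\min\{1,g_i/N\}^2)$. Then*
$$\mathbb E|D|+\mathbb P\big(z_i\notin[1/4,2]\text{ for some }i\big)\leq Cd^{1/7}.$$

*Proof.* We may assume that $d^{3/7}\leq1/2$. Put $\varepsilon=d^{2/7}$ and $B_i=\{g_i\leq\varepsilon N\}$. Then $\sum_i\pi_i(B_i^c)\leq d/\varepsilon^2=d^{3/7}$. The probability that some draw falls outside its set $B_i$ is at most
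$$N\sum_i\nu_i(B_i^c)\leq\varepsilon^{-1}\sum_i\pi_i(B_i^c)\leq d^{1/7}.$$

Condition on there being no such draw. The systems remain independent, with proposals $\nu_i'=\nu_i(\cdot|B_i)$ and targets $\pi_i'=\pi_i(\cdot|B_i)$. Replacing $\pi_i$ by $\pi_i'$ turns $D$ into a variable $D'$ with $|D-D'|\leq d^{3/7}$.

Since $B_i$ is a sublevel set of $g_i$, we have $1/2\leq\pi_i(B_i)\leq\nu_i(B_i)$. The new densities thus satisfy $g_i\leq g_i'\leq2g_i\leq2\varepsilon N$ on $B_i$, and
$$N^{-2}\sum_i\pi_i'(g_i'^2)\leq8d.$$
The sample mean $z_i'$ of $g_i'$ satisfies
$$\mathbb E(z_i'-1)^4\leq\frac{3\pi_i'(g_i')^2}{N^2}+\frac{\pi_i'(g_i'^3)+1}{N^3}\leq\frac{6\pi_i'(g_i'^2)}{N^2}.$$
Outside an event of probability $Cd$, all $z_i'$ therefore lie in $[1/2,3/2]$, and all $z_i$ lie in $[1/4,2]$.

Finally, apply Lemma A.3 to $\pm h$ with $a=1/2$, $\beta=1$, $K=2\varepsilon N$ and $s=\varepsilon^{-1/2}$. Using $x_+\leq e^{sx}/s$, we get $\mathbb E|D'|\leq C(\sqrt\varepsilon+\sqrt d+d)\leq Cd^{1/7}$. $\square$

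### A.2 Upper Bounds

We use two standard constructions (Del Moral 2004).

*Martingales.* For one sampler put
$$Z_q=\prod_{n<q}\eta_n^N(W_n),\qquad Y_q^n=Z_q\,\eta_q^N(g_{q,n}),\qquad Y_{-1}^n=1.$$
For $q\geq1$, the definition of $\nu_q$ gives $Z_q\nu_q=Z_{q-1}\eta^N_{q-1}Q_q$. Hence $Z_q\nu_q(g_{q,n})=Y^n_{q-1}$, and $(Y_q^n)_{q\leq n}$ is a martingale with $Y^n_{n-1}=Y^n_n=Z_n$. It also follows that $\mathbb E[Z_q\nu_q(f)]=\eta_q(f)$ for $f\geq0$.

*Telescoping.* Put $P_{q,t}(x,\cdot)=Q_{q,t}(x,\cdot)/g_{q,t}(x)$ and $\Phi_{q,t}(\lambda)=\lambda Q_{q,t}/\lambda(g_{q,t})$. Since $\Phi_{q,t}(\nu_q)=\Phi_{q-1,t}(\eta^N_{q-1})$,
$$E:=\boldsymbol\eta_t^N(h)-\boldsymbol\eta_t(h)=\sum_{q=0}^tD_q,\qquad D_q=\Big(\bigotimes_i\Phi_{i,q,t}(\eta^N_{i,q})-\bigotimes_i\Phi_{i,q,t}(\nu_{i,q})\Big)(h).$$
Given $\mathcal F_{q-1}$, the variable $D_q$ has the form of $D$ in Section A.1. Its proposals are $\nu_{i,q}$ and its kernels are $P_{i,q,t}$. Its densities and sample means are
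$$g_i=g_{i,q,t}\,\frac{Z_{i,q}}{Y^t_{i,q-1}},\qquad z_i=\frac{Y^t_{i,q}}{Y^t_{i,q-1}}.\tag{A.4}$$

*Proof of Theorem 3.1.* Since $\mathcal R_p\leq1$, we may assume that $p\leq L$, that $m\leq L^2$, and that $L$ exceeds a large universal constant.

We first control the random factors in (A.4). By Theorem 4.1 of Pinelis (1994), a real martingale $(S_j)$ started at zero, with differences $d_j$ and total conditional variance $V$, satisfies
$$\big\|\max_j|S_j|\big\|_r\leq C\big(\sqrt r\,\|V^{1/2}\|_r+r\|\max_j|d_j|\|_r\big),\qquad r\geq2.$$
Apply this to $Y^n-1$, revealing one particle at a time. Since $\nu_q(g_{q,n}^2)\leq K\nu_q(g_{q,n})$,
$$V\leq\frac KN\sum_{q\leq n}Z_qY^n_{q-1},\qquad\max_j|d_j|\leq\frac KN\sum_{q\leq n}Z_q.$$
Let $B=\max_{n\leq t}\|Z_n\|_r$, which is finite by (A). Jensen's inequality gives $\|Y_q^n\|_r\leq B$, so
$$\big\|\max_q|Y_q^n-1|\big\|_r\leq C\big(\sqrt{r/L}+r/L\big)B.$$
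Take $r=c_0L$, with $c_0$ so small that the right side is at most $B/16$. Then $B\leq1+B/16$. Hence $B\leq2$ and the left side is at most $1/8$.

Let $\Omega$ be the event that
$$\max_{i,q}|Y^t_{i,q}-1|\leq\tfrac13\qquad\text{and}\qquad\sum_{q\leq t}\max_iZ_{i,q}\leq4(t+1).$$
The last sum has $\mathbb L_r$ norm at most $2(t+1)m^{1/r}$. Markov's inequality gives
$$\mathbb P(\Omega^c)\leq2m2^{-r}\leq2^{-r/2},$$
where the second step uses $m\leq L^2$ and the size of $L$.

The densities in (A.4) are at most $K_q=K\max_iZ_{i,q}/Y^t_{i,q-1}$, which is $\mathcal F_{q-1}$-measurable. Their variances are at most $K_q^2$. Let $G_q$ be the event that all sample means in (A.4) are at least $1/2$. Successive conditioning and Lemma A.3, with $a=1/2$ and $\beta=1$, give
$$\mathbb E\prod_{q=0}^t\mathbb I_{G_q}\exp\big\{sD_q-C(s^2+s\sqrt m)K_q/N\big\}\leq1,\qquad s\geq1.$$
On $\Omega$, every $G_q$ occurs and $\sum_qK_q\leq6N/L$. Consequently
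$$\mathbb E[e^{sE};\Omega]\leq\exp\{C_1(s^2+s\sqrt m)/L\}\tag{A.5}$$
for a universal $C_1$.

Take $s=\sqrt{pL}$ and apply $x_+^p\leq(p/s)^pe^{sx}$ to $x=E-C_1\sqrt m/L$. Doing the same for $-h$ yields
$$\|E\,\mathbb I_\Omega\|_p\leq C\big(\sqrt{p/L}+\sqrt m/L\big).$$
Finally, $\|E\,\mathbb I_{\Omega^c}\|_p\leq2^{-r/(2p)}\leq Cp/L\leq C\sqrt{p/L}$. $\square$

*Proof of Theorem 3.2.* Put $K=b/\epsilon$. For $q<t$ we have $g_{q,t}=W_qM_{q+1}(g_{q+1,t})$, so any two values of $g_{q,t}$ have ratio at most $K$. All densities and sample means in (A.4) thus lie in $[1/K,K]$.

The kernel $P_{q,t}$ is the composition, over $q<n\leq t$, of the kernels
$$\widetilde M_n(x,dx')=\frac{M_n(x,dx')g_{n,t}(x')}{M_n(g_{n,t})(x)}.$$
These satisfy $\widetilde M_n(x,\cdot)\geq\epsilon^2\widetilde M_n(x'',\cdot)$ for all $x,x''$. Hence $P_{q,t}$ has Dobrushin coefficient at most $\beta_q=(1-\epsilon^2)^{t-q}$.

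Apply Lemma A.3 at each time with $a=1/K$, so that there is no exceptional event. Since $\sum_q\sqrt{\beta_q}\leq2/\epsilon^2$,
$$\mathbb Ee^{sE}\leq\exp\{C_{b,\epsilon}(s^2+s\sqrt m)/N\},\qquad s\geq1.$$
We conclude as after (A.5), with $N$ in place of $L$. $\square$

*Proof of Corollary 3.3.* Given $\mathcal F_{t-1}$, the tuples are independent with law $\boldsymbol\nu=\mathbb E[\boldsymbol\eta_t^N|\mathcal F_{t-1}]$. Let $\mathbf Q$ be the Feynman-Kac semigroup from $t$ to $t'$, and put
$$\Gamma(f)=r^N_{t'}(f)\prod_{n=t}^{t'-1}r_n^N(\mathbf W_n).$$
For $\|f\|\leq1$, the variable $\Gamma(f)-\boldsymbol\nu(\mathbf Qf)$ is a sum of $N(t'-t+1)$ martingale differences bounded by $2\Lambda/N$. By Azuma's inequality its $\mathbb L_p$ norm is at most $C\Lambda\sqrt{p(t'-t+1)/N}$. By Jensen's inequality, $\|\boldsymbol\nu(\mathbf Qf)-\boldsymbol\eta_{t'}(f)\|_p\leq2\Lambda\mathcal R_p$.

Apply these bounds to the constant $1$ and to $f=h-\boldsymbol\eta_{t'}(h)$. The identity $r^N_{t'}(f)=\Gamma(f)+r^N_{t'}(f)\{1-\Gamma(1)\}$ and Theorem 3.1 complete the proof. $\square$

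### A.3 Optimality

*Proof of Theorem 3.4.* It suffices to obtain each term, truncated at one, from one of the models in Section 4. If $N=1$, the label of the first sampler gives $\mathcal R_p\geq1/2$. Assume therefore that $N\geq2$.

*Model I.* The variance of $v$ is $\sigma^2=(K-1)/2\in[K/4,K]$. Let $F_n$ be the fraction of one sampler's particles with label $1$. Given $F_n=x$, let $\zeta$ be $N^{-1}$ times the sum of $v-1$ over these particles. Then
$$\mathbb E\zeta=0,\qquad\mathbb E\zeta^2=x\sigma^2/N,\qquad\mathbb E\zeta^3\leq xK\sigma^2/N^2.$$
Given also $\zeta$, the variable $NF_{n+1}$ is binomial with success probability $(x+\zeta)/(1+\zeta)$. For $0<x<1$, the Cauchy-Schwarz inequality gives
$$x-\mathbb E[F_{n+1}|F_n=x]=(1-x)\,\mathbb E\frac{\zeta^2}{1+\zeta}\geq(1-x)\frac{(\mathbb E\zeta^2)^2}{\mathbb E\zeta^2+\mathbb E\zeta^3}\geq\frac{\sigma^2x(1-x)}{N+K}.\tag{A.6}$$
The states $x=0$ and $x=1$ are absorbing.

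Under the probability measure with density $(x+\zeta)/x$, the mean of $\zeta$ is $\sigma^2/N$. Jensen's inequality under that measure gives
$$\begin{aligned}\mathbb E[F_{n+1}(1-F_{n+1})|F_n=x]&=\Big(1-\frac1N\Big)(1-x)\,\mathbb E\frac{x+\zeta}{(1+\zeta)^2}\\&\geq\Big(1-\frac1N\Big)\Big(1+\frac KN\Big)^{-2}x(1-x).\end{aligned}$$
Since $\mathbb EF_0(1-F_0)=(1-1/N)/4$, we have $\mathbb EF_n(1-F_n)\geq c$ for $0\leq n\leq N/K$. At least $\min\{t,\max(1,N/K)\}$ of the times $n<t$ lie in this range, and (A.6) is non-negative at all times. Summing it gives
$$d:=\tfrac12-\mathbb EF_t\geq c\min\{1,Kt/N\}\geq c\min\{1,1/L\}.$$

Let $h$ indicate that at least $\lceil m/2\rceil$ of the $m$ labels equal $1$, and put $\psi(\theta)=\mathbb P(\mathrm{Bin}(m,\theta)\geq\lceil m/2\rceil)$. By independence of the samplers,
$$\boldsymbol\eta_t(h)-\mathbb E\boldsymbol\eta_t^N(h)=\psi(1/2)-\psi(1/2-d).$$
The function $\psi$ is increasing. By Stirling's formula,
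$$\psi'(\theta)=m\,\mathbb P\big(\mathrm{Bin}(m-1,\theta)=\lceil m/2\rceil-1\big)\geq c\sqrt m\qquad\text{for }|\theta-\tfrac12|\leq\frac1{4\sqrt m}.$$
Thus $\mathcal R_p\geq c\min\{1,\sqrt m/L\}$. This also settles the theorem when $L<1$.

*Model II.* Let $L\geq1$, and let $h$ be the label of the first sampler. Call a particle heavy if its $v$ takes the larger value. The numbers $R_n$ of heavy particles are independent $\mathrm{Bin}(N,1/K)$ variables.

As $\varepsilon\to0$, the joint law of labels, heavy particles and parents converges. In the limit, parents are chosen uniformly among the heavy particles, or among all particles if none is heavy. These laws live on a fixed finite set, so it suffices to prove the bound for the limit.

Call step $n<t$ active if $1\leq R_n\leq4N/K$. This has probability at least $1-e^{-1}-1/4>1/3$. With probability at least $1/5$, there are therefore at least $t/6$ active steps. Condition on such a sequence $(R_n)$.

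Let $J_n+1$ be the number of time-$n$ ancestors of the final population. At an active step with $R_n=R$,
$$\mathbb E[J_n|J_{n+1}=j]=(R-1)\{1-(1-1/R)^j\}\leq\frac{j}{1+j/(2R)}.$$
For $R>1$, the inequality follows from $1-1/R\geq e^{-1/(R-1)}$ and $1-e^{-x}\leq x/(1+x/2)$. For $R=1$ it is trivial.

The right side is concave in $j$. Going backwards in time, each active step thus increases $1/\mathbb EJ_n$ by at least $K/(8N)$, and no step decreases it. Hence $\mathbb EJ_0\leq48N/(Kt)\leq96L$. With unconditional probability at least $1/10$, there are at most $\ell=\lfloor192L\rfloor+1$ initial ancestors.

The initial labels are independent of the genealogy. On this event the error therefore has the conditional law of $\frac12\sum_{j\leq\ell}a_j\varsigma_j$, where the $\varsigma_j$ are independent signs and $\sum_ja_j=1$. Averaging over permutations of the coefficients, Jensen's inequality gives
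$$\mathcal R_p\geq\frac1{20}\Big\|\frac1\ell\sum_{j\leq\ell}\varsigma_j\Big\|_p.$$

For $p\leq\ell$, split the signs into $\lfloor p\rfloor$ blocks of size at least $\ell/(2p)$. Each block sum exceeds $c\sqrt{\ell/p}$ with probability at least $c$. All do so with probability at least $c^p$, so the norm is at least $c\sqrt{p/\ell}$. For $p>\ell$, use monotonicity in $p$. We obtain $\mathcal R_p\geq c\min\{1,\sqrt{p/L}\}$. $\square$

*Proof of Proposition 3.5.* Consider one sampler and a bounded $f$ with $\eta_t(f)=0$. We have
$$Z_t\eta_t^N(f)=\sum_{q\leq t}Z_q(\eta_q^N-\nu_q)(Q_{q,t}f).$$
The terms are orthogonal, $Z_q\leq b^q$, and $(Q_{q,t}f)^2\leq b^{t-q}Q_{q,t}(f^2)$. The second moment is thus at most $(t+1)b^t\eta_t(f^2)/N$.

Put $\bar\eta=\mathbb E\eta_t^N$. Since $Z_t\geq b^{-t}$ and $\eta_t=\mathbb E[Z_t\eta_t^N]\leq b^t\bar\eta$, every bounded $f$ satisfies
$$\mathrm{Var}(\eta_t^N(f))\leq\kappa\,\mathrm{Var}_{\bar\eta}(f),\qquad\kappa=(t+1)b^{4t}/N.$$

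We now use the tensorization argument for maximal correlation (Witsenhausen 1975). The form $\mathbb E[\eta^N_{i,t}(f)\eta^N_{i,t}(f')]$ defines a positive self-adjoint contraction $T_i$ on $\mathbb L_2(\bar\eta_i)$. It fixes the constants and has norm at most $\kappa$ on their orthogonal complement. The same is then true of $\bigotimes_iT_i$. By independence this operator represents the corresponding form for $\boldsymbol\eta_t^N$. Hence
$$\mathrm{Var}(\boldsymbol\eta_t^N(h))\leq\kappa\,\mathrm{Var}_{\otimes\bar\eta_i}(h)\leq\kappa/4.\qquad\square$$

### A.4 Unbounded Weights

*Proof of Theorem 3.6.* (a) Let $\Omega_q\in\mathcal F_{q-1}$ be the event that $Y^n_{i,j}/Y^n_{i,j-1}\in[1/4,2]$ for all $i$, all $0\leq j<q$ and all $j\leq n\leq t$. On $\Omega_q$ we have $Z_{i,q}\leq2^t$, and $Y^n_{i,q-1}\geq4^{-t}$ for $n\geq q$.

For each $n\geq q$, apply Lemma A.4 given $\mathcal F_{q-1}$, with the densities $g_{i,q,n}Z_{i,q}/Y^n_{i,q-1}$. On $\Omega_q$ its parameter $d$ is at most
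$$C_t\sum_iZ_{i,q}\,\nu_{i,q}\big(g_{i,q,n}\min\{1,g_{i,q,n}/N\}^2\big).$$
This has expectation at most $C_t\Delta$. By Jensen's inequality,
$$\mathbb E[|D_q|;\Omega_q]+\mathbb P(\Omega_q\setminus\Omega_{q+1})\leq C_t\Delta^{1/7}.$$
Summing over $q$ and using $|E|\leq1$ proves (a).

(b) For one sampler with weight $W$, the measure $\mathbb E\eta_1^N$ has density $\rho(W)$ with respect to $\pi$. Here
$$\rho(w)=\mathbb E\frac N{w+S},$$
and $S$ is the sum of the weights of $N-1$ independent draws from $\eta_0$. Put $U(w)=w/(N+w)$. Since $\mathbb ES\leq N$, Jensen's inequality gives, for $w<w'$,
$$\rho(w)-\rho(w')=\mathbb E\frac{N(w'-w)}{(w+S)(w'+S)}\geq U(w')-U(w).$$
It follows that
$$\big(\sqrt{\rho(w)}-1\big)^2+\big(\sqrt{\rho(w')}-1\big)^2\geq\tfrac1{32}\{U(w)-U(w')\}^2.$$
Indeed, if either value of $\rho$ exceeds $4$, the left side exceeds $1$. Otherwise we use $|\rho(w)-\rho(w')|\leq4|\sqrt{\rho(w)}-\sqrt{\rho(w')}|$.

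Integrating over two independent draws from $\pi$ gives
$$H^2:=\tfrac12\pi\big((\sqrt{\rho(W)}-1)^2\big)\geq\mathrm{Var}_\pi(U(W))/64.$$
Now $\mathcal R_1$ is at least the total variation distance between $\bigotimes_i\mathbb E\eta^N_{i,1}$ and $\bigotimes_i\pi_i$. Hellinger affinities multiply over products, so this distance is at least $1-\prod_i(1-H_i^2)$. This proves (b).

(c) The identity $\mathbb E\exp\{-\sum_iW(X_i)^2/N^2\}=\pi(e^{-W^2/N^2})^m$ shows that the stated convergence in probability is equivalent to
$$m\,\pi\big(\min\{1,W/N\}^2\big)\to0.\tag{A.7}$$
The quantity $\Delta$ equals the left side of (A.7) plus $2m/N^2$. That left side is at least $\pi(W\geq1)m/N^2$, and $\pi(W\geq1)>0$. Thus (A.7) implies $\Delta\to0$, and (a) gives $\mathcal R_1\to0$.

Conversely, choose $0<w_0<w_1$ with $\pi(W\leq w_0)>0$ and $\pi(W\geq w_1)>0$. For all $N\geq1$,
$$\frac{U(w_0)}{U(w_1)}\leq\gamma:=\frac{w_0(1+w_1)}{w_1(1+w_0)}<1.$$
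Comparing two independent draws, and then using that $U$ is increasing, we obtain
$$\begin{aligned}\mathrm{Var}_\pi(U(W))&\geq\pi(W\leq w_0)(1-\gamma)^2\,\pi\big(U(W)^2\mathbb I_{\{W\geq w_1\}}\big)\\&\geq\pi(W\leq w_0)(1-\gamma)^2\,\pi(W\geq w_1)\,\pi\big(U(W)^2\big).\end{aligned}$$
The prefactor does not depend on $N$, and $U(w)\geq\frac12\min\{1,w/N\}$. By (b), $\mathcal R_1\to0$ therefore implies (A.7). $\square$
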